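# UNIFORM CONVERGENCE IN PROBABILITY AND STOCHASTIC THICKNESS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

CONSISTENCY OF A NONLINEAR ESTIMATOR is usually proved by showing that a random criterion converges at each parameter value, and then using a regularity condition to make the convergence uniform. Newey (1991, Theorem 2.1) showed that, for a compact parameter set and equicontinuous centering functions, uniform convergence in probability is equivalent to pointwise convergence plus stochastic equicontinuity. Andrews (1992) allowed totally bounded parameter sets, and Pötscher and Prucha (1994) compared variants of the condition. Its most general form is the finite partition condition of van der Vaart and Wellner (1996, Theorem 1.5.6). Each of these results reduces a supremum to a maximum over finitely many parameter values.

This paper determines how far the regularity condition can be weakened. Some restriction on the candidates is needed, since "pointwise convergence implies uniform convergence" is itself a condition. Two requirements are imposed: (i) together with pointwise convergence, the condition gives uniform convergence; (ii) the condition is *hereditary*, meaning that it survives an independent random choice of a large sample size and conditioning on events whose probabilities stay away from zero. Stochastic equicontinuity is hereditary. So are the usual Lipschitz conditions, moment bounds on increments, and all fixed restrictions on the paths of the error.

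The condition proposed here is called *stochastic thickness*. It says that an error that is large somewhere is unlikely to be small in measure. It replaces stochastic equicontinuity in Newey's theorem, with compactness and equicontinuity of the centering functions both dropped. That much is elementary.

The main result is the converse. If the parameter set is a σ-compact metric space, and each error is jointly measurable and continuous in probability, then *every* condition meeting (i) and (ii) implies stochastic thickness. The measure cannot in general be discrete, so no argument based on a grid of parameter values reaches this condition. The converse fails on every complete separable metric space that is not σ-compact, and it fails on $[0,1]$ without continuity in probability. In those cases no criterion of the same logical form can repair it.

Under the assumptions of the main result, and for bounded paths, the paper also finds the weakest hereditary substitute for tightness in weak convergence to limits in a closed separable set of bounded continuous functions. One consequence concerns any class of continuous paths on a compact metric space. If pointwise convergence in probability to nonrandom continuous limits is always uniform in the class, then finite-dimensional convergence to a continuous process always implies weak convergence.

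Several ingredients come from earlier work. Integrating finite-dimensional convergence against a measure is the method of Grinblat (1976) and Cremers and Kadelka (1986); see also Bogachev and Miftakhov (2016). Their conclusions concern integral functionals and integral metrics. Producing a measure by a separation argument goes back to Kelley (1959) and Pietsch (1967), and Talagrand (1990) used related duality for processes with bounded increments. Andersen and Gill (1982) showed that convexity can stand in for equicontinuity, and van Handel (2013) characterized uniformity classes for integrals against random measures. The impossibility result adapts to randomized subsequences an idea of Becker (1987). To my knowledge, the optimality and impossibility theorems below are new.

## 2. THE WEAKEST HEREDITARY CONDITION FOR UNIFORM CONVERGENCE

Let $\Theta$ be a nonempty set with a σ-field, taken to be the Borel σ-field when $\Theta$ is a metric space. Let $\hat Q_n(\theta)$ be a real random function on a probability space $(\Omega_n,\mathcal F_n,P_n)$, let $\bar Q_n(\theta)$ be nonrandom, and put $R_n=\hat Q_n-\bar Q_n$. Probabilities of nonmeasurable sets are outer probabilities. For a function $h$ and a probability measure $\nu$ on $\Theta$, write

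$$\|h\|=\sup_{\theta\in\Theta}|h(\theta)|,\qquad \rho_\nu(h)=\int (|h|\wedge 1)\,d\nu ,$$

where $\wedge$ denotes the minimum. Any $\nu$ is allowed if the $R_n$ are jointly measurable in $(\omega,\theta)$. Otherwise $\nu$ is restricted to finite mixtures of point masses. The conclusion of interest is

$$\|R_n\|=o_p(1).\tag{2.1}$$

ASSUMPTION 1 (Pointwise Convergence): *$R_n(\theta)=o_p(1)$ at every $\theta\in\Theta$.*

ASSUMPTION 2 (Stochastic Thickness): *For all $\varepsilon,\eta>0$ there are a probability measure $\nu$ and $\delta>0$ such that*

$$\limsup_{n\to\infty}P_n\big(\|R_n\|>\varepsilon,\ \rho_\nu(R_n)<\delta\big)<\eta.\tag{2.2}$$

Assumption 2 permits jumps and arbitrarily fast oscillation. It excludes errors that consist only of thin spikes.

THEOREM 2.1: *Equation (2.1) holds if and only if Assumptions 1 and 2 hold.*

The Appendix contains all proofs.

To relate this to earlier results, consider the finite partition condition: for all $\varepsilon,\eta>0$ there are nonempty sets $N_1,\dots,N_r$ covering $\Theta$ with

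$$\limsup_{n\to\infty}P_n\Big(\max_i\sup_{\theta,\theta'\in N_i}|R_n(\theta)-R_n(\theta')|>\varepsilon\Big)<\eta .\tag{2.3}$$

Newey's compactness, equicontinuity, and stochastic equicontinuity hypotheses give (2.3) by passing to a finite subcover. Andrews's hypotheses give it by covering $\Theta$ with small balls. In turn, (2.3) implies Assumption 2. Apply it with $\varepsilon/2$, let $\nu$ give weight $1/r$ to one point from each $N_i$, and take $\delta=((\varepsilon/2)\wedge1)/r$.

The reverse implication fails. On $[0,1]$ the sequence $R_n(\theta)=\sin(2\pi n\theta)$ satisfies Assumption 2 with Lebesgue measure. By Dirichlet's simultaneous approximation theorem and a diagonal argument, it has a subsequence tending to zero on any given countable set. Hence no discrete $\nu$ satisfies (2.2) for $\varepsilon=\eta=1/2$, and (2.3) is false.

This sequence does not converge pointwise, and that is unavoidable. Any two conditions that characterize (2.1) under Assumption 1 agree whenever Assumption 1 holds. They differ in what must be verified without using pointwise convergence. The following definition makes such comparisons precise.

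Regard the $P_n$ as measures on the disjoint union $\Omega$ of the $\Omega_n$, and let $R$ equal $R_n$ on $\Omega_n$. A sequence $\{R_j'\}$ is *derived* from $\{R_n\}$ if $R'_j$ is $R$ under a probability measure $P_j'$ satisfying

$$P_j'\le M\sum_n w_{jn}P_n .\tag{2.4}$$

Here $M$ is a finite constant, each $(w_{jn})_{n\ge1}$ is a probability vector with finite support, and $\min\{n:w_{jn}>0\}\to\infty$. Subsequences, independent randomizations of the sample size, and conditioning on events of probability at least $1/M$ are all of this form.

A condition on sequences of random functions is *hereditary* if it passes to derived sequences. It is *sufficient* if together with Assumption 1 it implies (2.1). For every $B\subset\Omega$, equation (2.4) gives

$$\limsup_j P_j'(B)\le M\limsup_n P_n(B\cap\Omega_n).\tag{2.5}$$

Thus (2.3), stochastic equicontinuity of $R_n$, a Lipschitz bound with an $O_p(1)$ constant, and Assumption 2 are hereditary. Moment bounds on increments are inherited with their constants multiplied by $M$.

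ASSUMPTION 3 (Regularity): *$\Theta$ is a metric space that is a countable union of compact sets. Each $R_n$ is jointly measurable, and for each fixed $n$, $\theta_k\to\theta$ implies $R_n(\theta_k)\to R_n(\theta)$ in probability.*

This allows every open or closed subset of $\mathbb R^q$, and every countable union of compact sieves. It requires no uniformity in $n$ and no continuity of paths. For example, it covers centered averages of $1(z_t'\theta>0)$ when $\Pr(z_t'\theta=0)=0$ for all $t$ and all $\theta\in\Theta$.

THEOREM 2.2: *Under Assumption 3 the following are equivalent.*

(a) *Assumption 2 holds.*

(b) *Every sequence derived from $\{R_n\}$ that converges to zero pointwise in probability does so uniformly in probability.*

(c) *$\{R_n\}$ satisfies some hereditary sufficient condition.*

(d) *Assumption 2 holds with a single $\nu$ for all $\varepsilon$ and $\eta$.*

*If these fail, there is $\varepsilon>0$ with the following property. For any positive numbers $a_j$, some derived sequence has $\|R_j'\|>\varepsilon$ almost surely for all $j$, while at each $\theta$, $E[|R_j'(\theta)|\wedge1]\le a_j$ for all large $j$.*

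Under Assumption 3, then, stochastic thickness is the weakest hereditary sufficient condition. When it is absent, no rate of pointwise convergence can compensate.

The same duality settles the question for restrictions on paths, and gives an exact finite sample bound. A *process* is a random function that is measurable at each $\theta$.

COROLLARY 2.3: *Let $H$ be a set of continuous functions on a σ-compact metric space $\Theta$.*

(i) *Assumption 1 implies (2.1) for all sequences of processes with paths in $H$ if and only if, for each $\varepsilon>0$, there are $\nu$ and $\delta>0$ such that $\rho_\nu(h)\ge\delta$ whenever $h\in H$ and $\|h\|>\varepsilon$.*

(ii) *Suppose that $\Theta$ is compact, $0\in H$, and $\|h\|>\varepsilon>0$ for some $h\in H$. Let $\psi:\mathbb R\to[0,\infty)$ be continuous with $\psi(0)=0$, and put*

$$\tau=\sup_\nu\ \inf_{h\in H,\ \|h\|>\varepsilon}\int\psi(h)\,d\nu .$$

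*For $a>0$, the supremum of $\Pr(\|R\|>\varepsilon)$ over processes with paths in $H$ and $\sup_\theta E[\psi(R(\theta))]\le a$ equals $1\wedge(a/\tau)$, where $a/0=\infty$.*

One might hope that a more elaborate criterion would characterize (b) without Assumption 3. To formulate this, index a family of sequences by $x\in\{0,1\}^{\mathbb N}$. A set of indices is called $\Sigma^1_2$ if it has the form

$$\{x:\text{there is }\alpha\text{ such that }(x,\alpha,\beta)\in B\text{ for all }\beta\},$$

where $\alpha$ and $\beta$ range over complete separable metric spaces and $B$ is Borel. This form covers any criterion that asks for a measure, a sequence of grids, or a modulus of continuity that passes a Borel test.

THEOREM 2.4: *Let $\Theta$ be a complete separable metric space that is not σ-compact. There are nonrandom continuous functions $R_n^x:\Theta\to[0,1]$, each depending on finitely many coordinates of $x$, such that the set of $x$ for which $\{R_n^x\}$ satisfies (b) is not $\Sigma^1_2$. The same is true for $\Theta=[0,1]$ with Borel functions in place of continuous ones. In both cases, some sequence satisfies (b) but not Assumption 2.*

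In particular, among complete separable metric spaces, (a) and (b) are equivalent for all sequences of continuous processes exactly when $\Theta$ is σ-compact.

## 3. GENERIC WEAK CONVERGENCE

Newey related his theorem to the characterization of weak convergence by tightness. That characterization can be improved in the same way. Let $X_n$ be processes with paths in the space $\ell^\infty(\Theta)$ of bounded functions. For a nonempty set $K$ of functions, put

$$d(h,K)=\inf_{g\in K}\|h-g\|,\qquad \rho_\nu(h,K)=\inf_{g\in K}\rho_\nu(h-g).$$

The sequence is *asymptotically tight* if for each $\eta>0$ there is a compact $K\subset\ell^\infty(\Theta)$ with $\limsup_nP_n(d(X_n,K)>\varepsilon)\le\eta$ for all $\varepsilon>0$. The standard result is the following (van der Vaart and Wellner (1996, Lemma 1.5.3 and Theorem 1.5.4)).

TIGHTNESS CRITERION: *Let $X$ be a tight Borel random element of $\ell^\infty(\Theta)$. Then $X_n$ converges weakly to $X$ if and only if $\{X_n\}$ is asymptotically tight and its finite-dimensional distributions converge to those of $X$.*

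Let $\mathcal G$ be a nonempty set of bounded continuous functions on $\Theta$, closed and separable in the uniform norm. It contains the possible paths of the limit.

ASSUMPTION 2A: *For every nonempty compact $K\subset\mathcal G$ and all $\varepsilon,\eta>0$, there are $\nu$ and $\delta>0$ such that*

$$\limsup_{n\to\infty}P_n\big(d(X_n,K)>\varepsilon,\ \rho_\nu(X_n,K)<\delta\big)<\eta.\tag{3.1}$$

For $\mathcal G=\{0\}$ this is Assumption 2. For compact $\Theta$ one may take $\mathcal G=C(\Theta)$. Then Assumption 2A, like stochastic equicontinuity, makes no reference to a particular limit.

THEOREM 3.1: *Suppose that the $X_n$ have bounded paths and satisfy Assumption 3.*

(i) *$X_n$ converges weakly to a Borel random element $X$ of $\mathcal G$ if and only if Assumption 2A holds and the finite-dimensional distributions converge to those of $X$.*

(ii) *Assumption 2A is hereditary. It holds if and only if every derived sequence whose finite-dimensional distributions converge to those of a Borel random element of $\mathcal G$ converges weakly to that element.*

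By (ii), in this setting every hereditary condition that can replace tightness for limits in $\mathcal G$ implies Assumption 2A. For restrictions on paths, random and nonrandom limits turn out to require the same thing.

COROLLARY 3.2: *Let $H$ be a set of bounded continuous functions on a σ-compact metric space. The following assertions, each about all sequences of processes with paths in $H$, are equivalent.*

(i) *Pointwise convergence in probability to a nonrandom element of $\mathcal G$ implies uniform convergence in probability.*

(ii) *Finite-dimensional convergence to a Borel random element of $\mathcal G$ implies weak convergence.*

## 4. EXAMPLES

The first example is a fitted sum of cycles with estimated frequencies. Fix $p$, and let $H_p$ consist of the functions $\sum_{l=1}^p\alpha_l\cos(\lambda_l\theta+\phi_l)$ on $[0,1]$, with unrestricted real coefficients. The sine example of Section 2 shows that no countable grid controls this class.

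COROLLARY 4.1: *Let $\hat Q_n$ be processes with paths in $H_p$.*

(i) *If $\bar Q_n\in H_p$, $a_n>0$, and $R_n(\theta)=o_p(a_n)$ at each $\theta$, then $\|R_n\|=o_p(a_n)$.*

(ii) *If the finite-dimensional distributions of $\hat Q_n$ converge to those of a continuous process, then $\hat Q_n$ converges weakly to it.*

The second example is a regression estimator that is constant on cells chosen from the data, such as a regression tree. Here $\theta$ is the value of the regressors, and $\Theta$ needs no topology.

COROLLARY 4.2: *Let $R_n$ be jointly measurable, let $\nu$ be a probability measure, and let $p_n\in(0,1]$, $b_n\ge0$, and $\sigma_n>0$ be constants. Suppose that, outside a set of probability tending to zero, $\Theta$ is partitioned into measurable cells of $\nu$-measure at least $p_n$, on each of which $\hat Q_n$ is constant and $\bar Q_n$ varies by at most $b_n$. If $\sup_\theta E[\exp(R_n(\theta)^2/\sigma_n^2)]\le2$, then*

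$$\|R_n\|=O_p\big(b_n+\sigma_n\sqrt{\log(2/p_n)}\big).$$

Given the pointwise bound, uniformity costs nothing further in the dimension of $\Theta$ or in the complexity of the family of possible cells.

## APPENDIX

When $\Theta$ is a σ-compact metric space, fix nonempty compact sets $\Theta_1\subset\Theta_2\subset\cdots$ with union $\Theta$. Such a space is separable, so processes with continuous paths are jointly measurable. It is also a Borel subset of its completion.

The projection onto $\Omega_n$ of a product measurable subset of $\Omega_n\times Y$, with $Y$ complete separable metric, is measurable for the completion of $P_n$ (Cohn (2013, Proposition 8.4.4)). Also, infima over a compact $K$ may be taken over a countable dense subset. Hence, under Assumption 3, each event in (2.2) or (3.1) contains a member of $\mathcal F_n$ with the same probability.

For a family $F$ of nonnegative continuous functions on a nonempty compact metric space $L$, let

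$$v(F)=\inf\{\max_Lf: f\text{ is a finite convex combination of members of }F\},$$

with $v(\emptyset)=1$. The following lemma is a standard form of the minimax theorem.

LEMMA A.1: *There is a probability measure $\nu$ on $L$ with $\int f\,d\nu\ge v(F)$ for all $f\in F$.*

PROOF: Assume that $F$ is nonempty. The set $O=\{g\in C(L):\max g<v(F)\}$ is open, convex, and disjoint from the convex hull of $F$. By the Hahn–Banach and Riesz theorems there is a nonzero signed measure $\nu$ with $\int g\,d\nu\le\int f\,d\nu$ for all $g\in O$ and $f\in F$. Subtracting any nonnegative continuous function from a member of $O$ leaves it in $O$, so $\nu$ is nonnegative. Normalize $\nu$, and let $g$ run through constants increasing to $v(F)$. *Q.E.D.*

PROOF OF THEOREM 2.1: Assumption 1 gives $\rho_\nu(R_n)=o_p(1)$. For a finite mixture of point masses this follows from subadditivity of outer probability. In the jointly measurable case, $E[\rho_\nu(R_n)]=\int E[|R_n(\theta)|\wedge1]\,d\nu\to0$ by Fubini's theorem and dominated convergence. With $\nu$ and $\delta$ from (2.2),

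$$P_n(\|R_n\|>\varepsilon)\le P_n(\|R_n\|>\varepsilon,\ \rho_\nu(R_n)<\delta)+P_n(\rho_\nu(R_n)\ge\delta),$$

and the right side has limit superior below $\eta$. This proves (2.1). Conversely, (2.1) implies Assumption 1, and it implies (2.2) for any point mass $\nu$ and any $\delta$. *Q.E.D.*

PROOF OF THEOREM 2.2: Clearly (d) implies (a). By (2.5) and Theorem 2.1, Assumption 2 is hereditary and sufficient, so (a) implies (c). By the definitions, (c) implies (b). These implications do not use Assumption 3.

For positive integers $k$ and $m$, let $F_{k,m}$ consist of the functions

$$f(\theta)=E[\,|R_n(\theta)|\wedge1\mid A\,],\qquad\theta\in\Theta_m,$$

where $n\ge m$, $A\in\mathcal F_n$, $P_n(A)\ge1/k$, and $A\subset\{\|R_n\|>1/k\}$. These functions are continuous because $R_n$ is continuous in probability. There are two cases.

*Case 1: for some $k$, $v(F_{k,m})=0$ for all $m$.* Given $a_m>0$, choose a convex combination $\sum_iw_if_i$ from $F_{k,m}$ that is at most $a_m$ on $\Theta_m$. Let $f_i$ correspond to $(n_i,A_i)$, and set

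$$P_m'=\sum_iw_iP_{n_i}(\,\cdot\mid A_i)\le k\sum_iw_iP_{n_i}.$$

Since all $n_i\ge m$, this defines a derived sequence. It has $\|R_m'\|>1/k$ almost surely, and $E[|R_m'(\theta)|\wedge1]\le a_m$ on $\Theta_m$. Taking $a_m=1/m$ shows that (b) fails.

*Case 2: for each $k$ there is $m(k)$ with $v_k=v(F_{k,m(k)})>0$.* Let $\nu_k$ be the measure given by Lemma A.1. Then

$$P_n\big(\|R_n\|>1/k,\ \rho_{\nu_k}(R_n)<v_k\big)<1/k\qquad\text{for }n\ge m(k).\tag{A.1}$$

Otherwise this event would contain some $A\in\mathcal F_n$ with $P_n(A)\ge1/k$. The corresponding $f\in F_{k,m(k)}$ would satisfy $\int f\,d\nu_k=E[\rho_{\nu_k}(R_n)\mid A]<v_k$, a contradiction.

Put $\nu=\sum_k2^{-k}\nu_k$, so that $\rho_{\nu_k}\le2^k\rho_\nu$. Given $\varepsilon$ and $\eta$, choose $k$ with $1/k<\varepsilon\wedge\eta$. Then (A.1) gives (2.2) with $\delta=2^{-k}v_k$, so (d) holds.

Thus (b) implies (d). If the four statements fail, Case 1 applies and gives the last assertion with $\varepsilon=1/k$. *Q.E.D.*

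PROOF OF COROLLARY 2.3: For (i), sufficiency follows from Theorem 2.1. For necessity, fix $\varepsilon$, and let $F_m$ consist of the restrictions to $\Theta_m$ of $|h|\wedge1$, for $h\in H$ with $\|h\|>\varepsilon$. Suppose that $v(F_m)=0$ for all $m$. Choose a convex combination with $\sum_iw_i(|h_i|\wedge1)\le1/m$ on $\Theta_m$, and let $R_m=h_i$ with probability $w_i$. This sequence satisfies Assumption 1 and violates (2.1). So $v(F_m)>0$ for some $m$, and Lemma A.1 supplies $\nu$ and $\delta$.

For (ii), let $F=\{\psi(h):h\in H,\ \|h\|>\varepsilon\}$. Integrating convex combinations gives $\tau\le v(F)$. Lemma A.1 then gives $\tau=v(F)$, with the supremum attained by some $\nu$. For any process as in the statement,

$$a\ge E\Big[\int\psi(R)\,d\nu\Big]\ge\tau\Pr(\|R\|>\varepsilon).$$

For the reverse bound, take $s>0$ and a convex combination from $F$ with $\sum_iw_i\psi(h_i)\le\tau+s$. Put $q=1\wedge(a/(\tau+s))$. Let $R=h_i$ with probability $qw_i$, and let $R=0$ otherwise. Then $E[\psi(R(\theta))]\le a$ for all $\theta$, and $\Pr(\|R\|>\varepsilon)=q$. Let $s\downarrow0$. *Q.E.D.*

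PROOF OF THEOREM 2.4: Write $\mathcal C=\{0,1\}^{\mathbb N}$ and $\mathcal N=\mathbb N^{\mathbb N}$, and let $y|k$ denote the first $k$ terms of $y$. Three facts from Kechris (1995) are used.

1. There is a $\Sigma_2^1$ set $S\subset\mathcal C$ whose complement is not $\Sigma^1_2$ (Section 37). In normal form, there is a closed $E\subset\mathcal C\times\mathcal C\times\mathcal N$ such that $x\in S$ if and only if some $y$ satisfies $(x,y,z)\notin E$ for all $z$.
2. A complete separable metric space that is not σ-compact contains a closed copy of $\mathcal N$ (Hurewicz's theorem, Theorem 7.10).
3. A closed subset of $\mathcal C\times\mathcal N$ that projects onto $\mathcal C$ contains the graph of a universally measurable function (a case of the Jankov–von Neumann theorem, Theorem 18.1).

Let $T$ be the set of triples $(x|k,y|k,z|k)$ with $(x,y,z)\in E$. Because $E$ is closed, a point belongs to $E$ exactly when all its initial segments belong to $T$.

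*Construction.* Let $W$ be the set of sequences $D=(D_1,D_2,\dots)$ of finite, possibly empty, sets of binary strings with two properties. Strings in $D_i$ have length at least $i$. For $i\ne l$, no string in $D_i$ equals or is an initial segment of a string in $D_l$. The set $W$ is closed in a countable product of countable discrete spaces. So the disjoint union $Z$ of $\mathcal N$ and $W$ is homeomorphic to a closed subset of $\mathcal N$.

For a binary string $t$ of length $k\ge1$, define a subset of $Z$ by

$$A_t^x=\{b\in\mathcal N:(x|k,t,s)\in T\text{ for some }s\le b|k\}\ \cup\ \{D\in W:t\in D_1\cup\dots\cup D_k\},$$

where the inequality is coordinatewise. This set is nonempty, is both open and closed in $Z$, and depends on $x$ only through $x|k$.

In the first case of the theorem, identify $Z$ with a closed subset of $\Theta$ by Fact 2. Extend the indicator of $A^x_t$ from $Z$ to a continuous $u_t^x:\Theta\to[0,1]$ by Tietze's theorem, choosing one extension for each pair $(x|k,t)$. Put

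$$h_t^x(\theta)=u_t^x(\theta)\max\{0,1-k\operatorname{dist}(\theta,Z)\}.$$

In the second case, identify $Z$ with a relatively closed subset of the irrationals in $[0,1]$, and let $h_t^x$ be the indicator of $A_t^x$.

In both cases $\|h_t^x\|=1$, and $h_t^x$ agrees on $Z$ with the indicator of $A_t^x$. At any point outside $Z$, $h_t^x$ vanishes for all sufficiently long $t$. List the nonempty strings as $t_1,t_2,\dots$ in order of length, and set $R_n^x=h^x_{t_n}$.

*If $x\in S$, then (b) fails.* Take $y$ with $(x,y,z)\notin E$ for all $z$. For $b\in\mathcal N$, the strings $s\le b|k$ with $(x|k,y|k,s)\in T$, as $k$ varies, form a finitely branching tree with no infinite branch. By König's lemma the tree is finite, so $b\notin A^x_{y|k}$ for large $k$. For $D\in W$, at most one $D_i$ contains initial segments of $y$, so $D\notin A^x_{y|k}$ for large $k$. Thus the subsequence $h^x_{y|k}$ tends to zero pointwise but not uniformly.

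*If $x\notin S$, then (b) holds.* It suffices to show that no derived sequence tends to zero pointwise. If one did, there would be finitely supported distributions $\mu_j$ on strings, with minimum lengths tending to infinity, such that

$$\mu_j\{t:\theta\in A_t^x\}\to0\qquad\text{for every }\theta\in Z.\tag{A.2}$$

Pad each string with zeros to obtain a point of $\mathcal C$. Passing to a subsequence, the resulting distributions converge weakly to some $\mu$.

Since $x\notin S$, Fact 3 gives a $\mu$-measurable $z(y)$ with $(x,y,z(y))\in E$ for all $y$. By Lusin's theorem, $z(\cdot)$ is continuous on a compact $K$ with $\mu(K)>1/2$. It is therefore bounded coordinatewise on $K$ by some $b\in\mathcal N$. Let $I$ be the set of nonempty initial segments of points of $K$. Then $b\in A_t^x$ for all $t\in I$, so (A.2) gives $\mu_j(I)\to0$.

For each $l$, the set $\{y:y|l\in I\}$ is open and contains $K$. It follows that

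$$B_l=\{t\notin I:\ t\text{ has length at least }l\text{ and }t|l\in I\}$$

satisfies $\mu_j(B_l)>1/3$ for all large $j$.

Choose increasing sequences $l_i\ge i$ and $j_i$ recursively, as follows. Take $l_i$ greater than the length of every string in $D_1,\dots,D_{i-1}$. Take $j_i$ with $\mu_{j_i}(B_{l_i})>1/3$. Let $D_i$ be the intersection of $B_{l_i}$ with the support of $\mu_{j_i}$.

Suppose $s\in D_i$ and $t\in D_{i'}$ with $i<i'$. Then $t$ is longer than $s$. The initial segment of $t$ with the length of $s$ lies in $I$, while $s$ does not. Hence neither string is an initial segment of the other, and $D\in W$. But $\mu_{j_i}\{t:D\in A_t^x\}>1/3$ for all $i$, contradicting (A.2).

Thus (b) holds exactly on the complement of $S$, which is not $\Sigma^1_2$.

Finally, $\{R_n^x\}$ satisfies Assumption 2 exactly when there are $\nu$ and $k$ with $\int R_n^x\,d\nu\ge1/k$ for all $n\ge k$. This is a Borel requirement on $(x,\nu,k)$, and the probability measures on $\Theta$ form a complete separable metric space. The set of such $x$ is therefore $\Sigma^1_2$. It is contained in the complement of $S$, because (a) implies (b), and so the inclusion is strict. *Q.E.D.*

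PROOF OF THEOREM 3.1: *Step 1: Assumption 2A and finite-dimensional convergence imply weak convergence.* Since $\mathcal G$ is complete and separable, $X$ is tight. Given $\eta$, choose a nonempty compact $K\subset\mathcal G$ with $\Pr(X\notin K)<\eta$. Given $\varepsilon$, take $\nu$ and $\delta$ from (3.1). Cover $K$ by open balls of radius $\delta$ centered at $g_1,\dots,g_r\in K$. For any indices $i_1,\dots,i_s$, Fubini's theorem gives

$$E\Big[\prod_{l=1}^s\rho_\nu(X_n-g_{i_l})\Big]=\int E\Big[\prod_{l=1}^s\big(|X_n(\theta_l)-g_{i_l}(\theta_l)|\wedge1\big)\Big]\,d\nu(\theta_1)\cdots d\nu(\theta_s).$$

By finite-dimensional convergence and dominated convergence, this tends to the same expression for $X$. So all mixed moments of the bounded vector $(\rho_\nu(X_n-g_i))_{i\le r}$ converge, and the vector converges in distribution. Consequently

$$\limsup_nP_n(\rho_\nu(X_n,K)\ge\delta)\le\Pr\big(\min_i\rho_\nu(X-g_i)\ge\delta\big)\le\Pr(X\notin K)<\eta .$$

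Together with (3.1), this gives $\limsup_nP_n(d(X_n,K)>\varepsilon)\le2\eta$. Since $K$ does not depend on $\varepsilon$, the Tightness Criterion applies.

*Step 2: heredity and the "only if" part of (ii).* Assumption 2A is hereditary by (2.5). Derived sequences are jointly measurable and have bounded paths, so Step 1 applies to them.

*Step 3: the "if" part of (ii).* Suppose that, for some $K$, $\varepsilon$, and $\eta$, inequality (3.1) fails for every $\nu$ and $\delta$. The probability measures on $K$ form a compact metrizable space under weak convergence. It has a countable base $\mathcal U$ of convex open sets. For example, take the finite intersections of sets $\{\mu:a<\int\varphi\,d\mu<b\}$, with $a$ and $b$ rational and $\varphi$ in a countable dense subset of $C(K)$.

Consider triples $(n,A,G)$, where $A\in\mathcal F_n$, $P_n(A)\ge\eta/2$, $A\subset\{d(X_n,K)>\varepsilon\}$, and $G:\Omega_n\to K$ is measurable with finitely many values. Associate with each triple the conditional law of $G$ given $A$, and the continuous function

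$$f(\theta)=E[\,|X_n(\theta)-G(\theta)|\wedge1\mid A\,].$$

For $m\ge1$ and $U\in\mathcal U$, let $F_{m,U}$ consist of the restrictions to $\Theta_m$ of the functions from triples with $n\ge m$ and law in $U$. Let $\nu_{m,U}$ be given by Lemma A.1. Put $\nu=\sum_{m,U}c_{m,U}\nu_{m,U}$, with positive weights summing to one.

Apply the failure of (3.1) to this $\nu$ and $\delta=1/j$. There are $n_j\ge j$ and $A_j\in\mathcal F_{n_j}$, of probability at least $\eta/2$, on which $d(X_{n_j},K)>\varepsilon$ and $\rho_\nu(X_{n_j},K)<1/j$. Let $G_j$ be the first minimizer of $\rho_\nu(X_{n_j}-g)$ in a finite $1/j$-net of $K$. The function $f_j$ of the triple $(n_j,A_j,G_j)$ satisfies $\int f_j\,d\nu\le2/j$.

Along a subsequence, the associated laws converge to a probability measure $\mu$ on $K$. Fix $m$ and $U\in\mathcal U$ with $\mu\in U$. For large $j$ in the subsequence, the restriction of $f_j$ belongs to $F_{m,U}$, so

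$$v(F_{m,U})\le\int f_j\,d\nu_{m,U}\le\frac{2}{j\,c_{m,U}} .$$

Hence $v(F_{m,U})=0$ whenever $\mu\in U$.

Choose $U_m\in\mathcal U$ containing $\mu$, with diameters tending to zero. For each $m$, choose a convex combination from $F_{m,U_m}$ that is at most $1/m$ on $\Theta_m$. Denote its weights by $w_i$ and its triples by $(n^i,A^i,G^i)$. Draw $i$ with probability $w_i$, draw $\omega$ from $P_{n^i}(\cdot\mid A^i)$, and set

$$X_m'=X_{n^i}(\omega),\qquad G_m'=G^i(\omega).$$

The marginal law of $\omega$ satisfies (2.4) with $M=2/\eta$, so $\{X_m'\}$ is a derived sequence.

The law of $G_m'$ lies in $U_m$ by convexity, and so converges to $\mu$. Also $E[|X_m'(\theta)-G_m'(\theta)|\wedge1]\le1/m$ on $\Theta_m$. Therefore the finite-dimensional distributions of $X_m'$ converge to those of $\mu$. But $X_m'$ lies almost surely in the closed set $\{h:d(h,K)\ge\varepsilon\}$, which has $\mu$-measure zero. By the portmanteau theorem, $X_m'$ does not converge weakly to $\mu$.

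*Step 4: the "only if" part of (i).* Weak convergence to $X$ implies finite-dimensional convergence and asymptotic tightness. By (2.5), every derived sequence is asymptotically tight. The Tightness Criterion then gives the property of derived sequences stated in (ii), and Step 3 gives Assumption 2A. *Q.E.D.*

PROOF OF COROLLARY 3.2: Assertion (i) is the case of (ii) in which the limit is nonrandom. Conversely, assume (i), and fix a nonempty compact $K\subset\mathcal G$ and $\varepsilon>0$. For $g\in K$, apply Corollary 2.3(i) to $H-g$. It gives $\nu_g$ and $\delta_g>0$ such that, for $h\in H$, $\rho_{\nu_g}(h-g)<2\delta_g$ implies $\|h-g\|\le\varepsilon$.

Cover $K$ by open balls with centers $g_1,\dots,g_r\in K$ and radii $\delta_{g_i}$. Put $\nu=\sum_i\nu_{g_i}/r$ and $\delta=\min_i\delta_{g_i}/r$. Suppose that $h\in H$ and $\rho_\nu(h-g)<\delta$ for some $g\in K$. If $g$ lies in the $i$th ball, then

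$$\rho_{\nu_{g_i}}(h-g_i)\le r\rho_\nu(h-g)+\|g-g_i\|<2\delta_{g_i},$$

so $d(h,K)\le\varepsilon$. The event in (3.1) is therefore empty for paths in $H$, and Theorem 3.1 gives (ii). *Q.E.D.*

PROOF OF COROLLARY 4.1: Let $\nu$ be Lebesgue measure on $[0,1]$. The Turán–Nazarov inequality (Nazarov (1994)) states that there is an absolute constant $C\ge1$ with the following property. If $u(\theta)=\sum_{l=0}^mc_le^{i\lambda_l\theta}$, with real $\lambda_l$ and complex $c_l$, and if $\nu(B)>0$, then

$$\|u\|\le(C/\nu(B))^m\sup_B|u|.$$

A difference $u$ of two members of $H_p$ has at most $4p$ exponential terms. Put $c=(2C)^{-4p}/2$. If $u\ne0$, the inequality forces $\nu(|u|\le c\|u\|)<1/2$. Hence

$$\rho_\nu(u)\ge\tfrac12\big((c\|u\|)\wedge1\big).\tag{A.3}$$

Since $H_p$ is closed under scalar multiplication, (i) follows from Theorem 2.1 applied to $R_n/a_n$.

For (ii), let $g$ be continuous, and suppose that $h_j\in H_p$ and $\rho_\nu(h_j-g)\to0$. By (A.3), $\{h_j\}$ is uniformly Cauchy. Its limit is continuous and equals $g$ almost everywhere, so $\|h_j-g\|\to0$. Thus $H_p-g$ satisfies the condition in Corollary 2.3(i). Now apply Corollary 3.2 with $\mathcal G=C[0,1]$. *Q.E.D.*

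PROOF OF COROLLARY 4.2: Put $\psi(u)=\exp(u^2/\sigma_n^2)-1$, so that $E[\int\psi(R_n)\,d\nu]\le1$. When the partition has the stated properties, $\|R_n\|>b_n+t$ implies $|R_n|>t$ on an entire cell. For $t>0$ this gives $\int\psi(R_n)\,d\nu\ge p_n\psi(t)$. By Markov's inequality,

$$P_n(\|R_n\|>b_n+t)\le\frac1{p_n\psi(t)}+o(1).$$

For $t=M\sigma_n\sqrt{\log(2/p_n)}$ with $M\ge1$, one has $p_n\psi(t)\ge2^{M^2}-1$. Since $M$ is arbitrary, the conclusion follows. *Q.E.D.*
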